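# Self-Calibration in FedLite: Exact Split Learning from Clustered Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

FedLite (Wang et al., 2022a) makes split learning cheaper by uploading cluster centroids in place of activations. It repairs the resulting gradient with a Taylor correction in which the server's Hessian is replaced by a guess $\lambda I$, and its analysis leaves an error floor proportional to the squared quantization error. We ask what training does to the Hessian once this guess has been made, and find that training makes the guess true. For overparameterized clients and general server networks and losses, an average of the server's curvature equals $\lambda$ at every stationary point. For two-layer linear regression with whole-vector clustering and nondegenerate realizable labels, we prove global convergence for every $\lambda>0$: the nonzero Hessian eigenvalues tend to $\lambda$ and the uncompressed loss tends to zero, both geometrically. The quantization error does not vanish, and one centroid per mini-batch suffices. With $\lambda=0$, no bounded run drives the loss to zero.

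## 1 Introduction

In split learning, clients hold the first layers of a network and a server holds the rest, so every iteration uploads a mini-batch of activations. FedLite (Wang et al., 2022a) clusters these activations and replaces each activation $z$ by a vector $\tilde z$ built from centroids. The server can then return only the gradient $\nabla h(\tilde z)$ of its loss $h$ at the wrong point. The client compensates by backpropagating

$$\gamma=\nabla h(\tilde z)+\lambda(z-\tilde z). \tag{1}$$

This is the Taylor expansion of $\nabla h(z)$ with the unknown Hessian replaced by $\lambda I$.

**Limitations of the Existing Analysis.** The convergence bound for FedLite contains a non-vanishing term of order

$$\big(\Lambda_1^2+(\Lambda_2-\lambda)^2\Lambda_3^2\big)\kappa^2, \tag{2}$$

where $\kappa$ is the quantization error, $\Lambda_2$ is the server's curvature, and $\Lambda_1,\Lambda_3$ bound other derivatives. This suggests that $\lambda$ must be tuned to the curvature, and that a floor remains even then. However, the curvature depends on weights that are trained using (1). To our knowledge, it has not been asked *how the curvature responds to the value guessed for it*.

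**Contributions.** We show that the curvature adapts to $\lambda$, and that this can remove the floor entirely.

- We prove that, for overparameterized clients, the server's mean secant curvature equals $\lambda$ at every stationary point. This covers nonlinear servers, arbitrary losses, and every setting of FedLite's product quantizer (Section 4.1).
- For whole-vector clustering and a linear server with squared loss, we deduce that (1) is the *exact* uncompressed gradient at every stationary point. Without the correction, a stationary model can make at most as many distinct predictions on a client as there are centroids (Section 4.1).
- For two-layer linear networks, we prove that the stochastic algorithm converges geometrically to zero uncompressed loss. The result holds for every $\lambda>0$, every clustering rule, and every server initialization of full row rank, with suitable constant learning rates. The absence of a floor extends to client networks of growing width (Section 4.2).

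The exactness results are restricted to squared loss and whole-vector clustering. We show by example that they can fail for product quantization. This paper contains no experiments.

## 2 Background and Related Works

**Activation Compression.** Existing exact convergence guarantees control the compression error itself. Castiglia et al. (2022) require it to decrease with the length of training. AQ-SGD (Wang et al., 2022b) stores an activation for every example and compresses its change. Clapping (Kong et al., 2025) stores one batch and reuses it. These results cover general smooth losses. Ours covers fewer models, but it needs no stored activations and holds while the compression error stays bounded away from zero.

**Straight-Through Training.** Formula (1) is the straight-through estimator (Bengio et al., 2013) combined with the commitment loss of van den Oord et al. (2017). Those authors introduced the loss to stop the encoder output from growing, and reported little sensitivity to its weight. Fang et al. (2026) bound the gradient mismatch by the distortion. Eamaz (2026) proves that wide networks with activations rounded to a fixed grid can fit targets on that grid exactly. In our setting the quantized network cannot fit the data, and it is the unquantized network that becomes exact.

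**Linear Models of Vector Quantization.** The closest work is that of Zhao et al. (2026). They replace the quantizer of a linear autoencoder by a Gaussian rate-distortion channel and analyze a continuous-time flow with diagonal weights. For commitment weight one and balanced initialization, surviving modes reach unit decoder gain while the others freeze. The surviving modes are a diagonal, $\lambda=1$ instance of the calibration studied here. We treat actual mini-batch clustering, dense weights, non-Gaussian data, finite steps, and every $\lambda>0$.

**Curvature Corrections and Alignment.** Zheng et al. (2017) and Bae and Ahn (2026) improve Taylor corrections by fitting them to the Hessian. We study the opposite effect. It resembles feedback alignment (Lillicrap et al., 2016), where forward weights adapt to a fixed backward rule. Our proofs use the identity behind the layer-balancing law of Du et al. (2018).

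## 3 Baseline: the FedLite Algorithm

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|X\|_S^2=\operatorname{tr}(XSX^\top)$. The client maps an example $\xi$ to an activation $z=u(w_c;\xi)\in\mathbb R^d$, with Jacobian $J_\xi=\partial u/\partial w_c$. The server's loss $h_\xi(z)$ depends on its parameters $w_s$ and on the label. The objective is the uncompressed loss $F=\mathbb E\,h_\xi(z)$.

**Introduction to FedLite.** One iteration has three steps.

1. **Sampling.** A fixed number of clients are drawn independently, client $i$ with probability $p_i>0$. Each draws $B$ independent examples from its own distribution. These distributions may differ.
2. **Quantization.** Each client cuts its activations into $q$ subvectors and arranges these in $R$ groups. It partitions each group into at most $L$ clusters and replaces every subvector by its cluster mean, which gives $\tilde z$. We call $q=1$ *whole-vector clustering*.
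3. **Update.** With "avg" denoting the average over the sampled examples,
$$w_c\leftarrow w_c-\eta_c\operatorname{avg}J_\xi^\top\gamma,\qquad w_s\leftarrow w_s-\eta_s\operatorname{avg}\nabla_{w_s}h_\xi(\tilde z).$$

FedLite chooses the partitions by K-means. We allow any *clustering rule*, which may be random and may depend on the past and on the current batches. Deviations from a cluster mean sum to zero, so every rule satisfies

$$\operatorname{avg}\langle z-\tilde z,\tilde z\rangle=0,\qquad\text{and, if }q=1,\quad \operatorname{avg}(z-\tilde z)\tilde z^\top=0. \tag{3}$$

## 4 Main Results: Self-Calibration

**Overview.** FedLite rebuilds its codebook for every batch. One example is therefore shown to the server at different points, depending on its batch-mates. Section 4.1 determines the curvature between these points when training is at rest. Section 4.2 shows, for linear networks, that training reaches such a state. All proofs are in the appendices.

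### 4.1 Stationary Points: The Curvature Matches $\lambda$

Let the datasets be finite, and fix the parameters and a clustering rule. Let $(\xi,z,\tilde z)$ describe a uniformly chosen position in a random batch. The mean update directions are

$$\bar g_c=\mathbb E\,J_\xi^\top\gamma,\qquad \bar g_s=\mathbb E\,\nabla_{w_s}h_\xi(\tilde z).$$

The parameters are *stationary* if both vanish.

**Assumption 1.** (i) The server's loss is differentiable and depends on $z$ and a trainable matrix $W$ only through $Wz$. (ii) There is $\mu>0$ such that $\|\mathbb E\,J_\xi^\top\zeta_\xi\|\ge\mu(\mathbb E\|\zeta_\xi\|^2)^{1/2}$ for all families of vectors $(\zeta_\xi)$.

Part (i) says that the server begins with a dense layer. Part (ii) is the usual overparameterization condition that the Jacobian of all training activations has full row rank.

Given $\xi$, let $\tilde z'$ be an independent copy of $\tilde z$, and put $\delta=\tilde z-\tilde z'$. Define

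$$\Sigma=\tfrac12\mathbb E\,\delta\delta^\top,\qquad G=\tfrac12\mathbb E\big[(\nabla h_\xi(\tilde z)-\nabla h_\xi(\tilde z'))\,\delta^\top\big].$$

When $\Sigma\neq0$, the ratio $\operatorname{tr}G/\operatorname{tr}\Sigma$ is the server's mean secant curvature between two quantizations of one example.

**Theorem 4.1 (Self-calibration).** *Under Assumption 1, for all $q,R,L$ and $\lambda\ge0$,*

$$|\operatorname{tr}G-\lambda\operatorname{tr}\Sigma|\le\|W\|\,\|\bar g_s\|+\mu^{-1}(\mathbb E\|z\|^2)^{1/2}\|\bar g_c\|.$$

*If $q=1$, the same bound holds for $\|G-\lambda\Sigma\|$. In particular, every stationary point satisfies $\operatorname{tr}G=\lambda\operatorname{tr}\Sigma$, and also $G=\lambda\Sigma$ if $q=1$.*

To interpret this, consider corrected gradients $\nabla h_\xi(\tilde z)+\Lambda(z-\tilde z)$ with a matrix $\Lambda$. Their mean variance given $\xi$ equals a constant plus $\|\Lambda\|_\Sigma^2-2\langle\Lambda,G\rangle$. At a stationary point, *whichever* $\lambda$ was used in training is therefore a variance-minimizing scalar. For $q=1$, no matrix does better.

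**The Effect of Calibration: Exact Gradients.** When the Hessian does not vary with the activation, matching it on average is enough.

**Corollary 4.2.** *Let $q=1$ and $h_\xi(z)=\frac12\|Wz+b-y_\xi\|^2$. At every stationary point satisfying Assumption 1, we have $\gamma=\nabla h_\xi(z)$ with probability one. If $W$ also has full row rank, then $F=0$.*

**The Effect of Omitting the Correction.** For $\lambda=0$, the theorem forces the curvature to vanish.

**Corollary 4.3.** *Let $\lambda=0$, $q=1$ and $L<B$. Let the server be an affine layer with squared loss or softmax cross-entropy. At every stationary point satisfying Assumption 1, the uncompressed model outputs at most $L$ distinct prediction vectors on each client's dataset.*

Thus uncorrected training cannot rest at a model that separates more than $L$ classes on a client. This is consistent with the divergence that Wang et al. (2022a) observed without the correction.

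### 4.2 Convergence Analysis

We now drop Assumption 1 and the finiteness of the datasets, and study the model

$$q=1,\qquad z=Ax,\qquad h_\xi(z)=\tfrac12\|Wz-y\|^2,\qquad y=Mx\in\mathbb R^m. \tag{4}$$

The features $x$ are bounded and satisfy $\mathbb E\,xx^\top\succ0$. The client trains $A$ and the server trains $W\in\mathbb R^{m\times d}$. The server's Hessian $W^\top W$ has the same nonzero eigenvalues as $WW^\top$. We write $F_t$ for the loss at iteration $t$.

**Assumption 2.** For every $\omega\ne0$, with positive probability a batch contains more than $L$ distinct values of $\omega^\top y$.

This says that clustering loses information in every label direction. It holds if $L<B$ and the labels have a density. It also holds if $L<B$ and some client has more than $mL$ labels, no $m+1$ of which lie on an affine hyperplane.

**Theorem 4.4 (Exact convergence).** *Consider model (4). For every $\lambda>0$, every $A_0$, and every $W_0$ of rank $m$, there are $c,C>0$ such that (a) and (b) hold for all clustering rules.*

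*(a) Suppose that Assumption 2 holds, $\eta_s\le c\eta_c$, and $\eta_c^2\le c\eta_s$. There is an event $\mathcal G$ of probability at least $1-\exp(-c\eta_s/\eta_c^2)$ on which the iterates are bounded, and for all $t$,*

$$\mathbb E\Big[\big(F_t+\|W_tW_t^\top-\lambda I\|^2\big)\mathbf 1_{\mathcal G}\Big]\le C\,\frac{\eta_c}{\eta_s}\,e^{-c\eta_st}.$$

*(b) Without Assumption 2, for every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$, independent of the rule, with the following property. If $\eta_s\le c_\varepsilon\eta_c$, $\eta_c^2\le c_\varepsilon\eta_s$ and $T=\lceil C/(\varepsilon\eta_s)\rceil$, then $\frac1T\sum_{t<T}F_t\le\varepsilon$ with probability at least $1-\varepsilon$.*

*(c) In contrast, let $\lambda=0$ and suppose that Assumption 2 holds. For every initialization, rule, and pair of constant positive learning rates, almost surely either the iterates are unbounded or $F_t\not\to0$.*

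The conditions in (a) are met by fixing a small ratio $\eta_s/\eta_c$ and then taking both rates small. The failure probability is then exponentially small in $1/\eta_c$. We do not optimize the constants.

Part (a) includes $L=1$, where the only activation the server ever receives from a batch is its mean. The quantization error does not vanish: on $\mathcal G$, Lemma B.1 keeps the conditional mean of $\operatorname{avg}\|W(z-\tilde z)\|^2$ bounded away from zero as $t\to\infty$. The floor (2) therefore stays positive, while the true error tends to zero.

**Why Does the Floor Disappear?** Put $K=WW^\top$. The variation between clusters acts on the ordinary residual $WA-M$. The variation within clusters, which the server never sees, acts on a second residual $\lambda K^{-1}WA-M$. When $M$ has full row rank, both vanish exactly when $WA=M$ and $K=\lambda I$. The proof builds a potential from the log-determinant divergence between $K$ and $\lambda I$, in which the cross terms between the two residuals cancel.

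**Wide Client Networks.** Because Theorem 4.4 allows arbitrary rules, it transfers to nonlinear clients despite the discontinuity of K-means. We use the conditions of the kernel regime (Jacot et al., 2018).

**Corollary 4.5.** *Fix a finite dataset with arbitrary labels. Let $q=1$ and $\lambda>0$, and let the server be as in (4) with $\operatorname{rank}W_0=m$. Take a sequence of $C^1$ client networks with bounded initial activations such that:*

- *at initialization, $J_\xi J_{\xi'}^\top\to\Theta_{\xi\xi'}I_d$ for some $\Theta\succ0$;*
- *the change of each $J_\xi$ tends to zero uniformly on every ball of fixed radius around the initialization.*

*For every $\varepsilon\in(0,1)$ there are learning rates and a time $T$ such that all sufficiently late networks in the sequence satisfy $\frac1T\sum_{t<T}F_t\le2\varepsilon$ with probability at least $1-\varepsilon$.*

**Why Not Product Quantization?** For squared loss, $WW^\top=\lambda I$ implies $W\gamma=\lambda(Wz-y)$ for every quantizer, so a calibrated server would still cancel the error. For $q>1$, however, the matrix identity in (3) is lost, and the server need not become calibrated. Appendix C gives an example with $q=2$ in which no reachable stationary point has zero loss.

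## 5 Conclusion

We studied how the server's curvature responds to FedLite's gradient correction. At stationary points with overparameterized clients, its mean secant value equals the chosen $\lambda$. In linear networks with whole-vector clustering, training reaches this calibration and recovers the exact uncompressed solution at a fixed compression level. Global convergence for cross-entropy loss, and for cuts narrower than the output, remains open.

## A Proofs for Section 4.1

**Proof of Theorem 4.1.** Put $\bar z=\mathbb E[\tilde z\mid\xi]$ and $\bar\gamma=\mathbb E[\gamma\mid\xi]$. By conditional independence,

$$\Sigma=\mathbb E(\tilde z-\bar z)(\tilde z-\bar z)^\top,\qquad G=\mathbb E\,\nabla h_\xi(\tilde z)(\tilde z-\bar z)^\top.$$

Since $z$ is a function of $\xi$, this gives $G-\lambda\Sigma=\mathbb E\,\gamma(\tilde z-\bar z)^\top$. Assumption 1(i) and the chain rule give $\nabla h_\xi(\tilde z)\tilde z^\top=W^\top\nabla_Wh_\xi(\tilde z)$. Hence

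$$G-\lambda\Sigma=W^\top\mathbb E\,\nabla_Wh_\xi(\tilde z)+\lambda\,\mathbb E(z-\tilde z)\tilde z^\top-\mathbb E\,\bar\gamma\bar z^\top.$$

The first term has nuclear norm at most $\|W\|\|\bar g_s\|$. By (3), the second has trace zero, and it vanishes if $q=1$. The third has nuclear norm at most $(\mathbb E\|\bar\gamma\|^2\,\mathbb E\|\bar z\|^2)^{1/2}$.

Assumption 1(ii) gives $\mathbb E\|\bar\gamma\|^2\le\|\bar g_c\|^2/\mu^2$. Jensen's inequality and (3) give $\mathbb E\|\bar z\|^2\le\mathbb E\|\tilde z\|^2\le\mathbb E\|z\|^2$. The claims follow because the nuclear norm bounds both the absolute trace and the Frobenius norm. ∎

**Proof of Corollary 4.2.** Here $G=W^\top W\Sigma$, so $X=W^\top W-\lambda I$ satisfies $X\Sigma=0$. Thus $X(\tilde z-\bar z)=0$ almost surely. With positive probability a batch consists of $B$ copies of $\xi$, and then $\tilde z=z$. So $X(z-\bar z)=0$ for every $\xi$.

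Subtracting gives $\lambda(z-\tilde z)=W^\top W(z-\tilde z)$, which means $\gamma=\nabla h_\xi(z)$. Finally, $\bar\gamma=0$ now reads $W^\top(Wz+b-y_\xi)=0$, and $W^\top$ is injective when $W$ has full row rank. ∎

**Proof of Corollary 4.3.** Write $\nabla h_\xi(z)=W^\top(\hat y(z)-y_\xi)$, where $\hat y(z)=\sigma(Wz+b)$ and $\sigma$ is the identity or the softmax. In both cases $\sigma$ is the 1-Lipschitz gradient of a convex function. By cocoercivity,

$$0=2\operatorname{tr}G=\mathbb E\langle\hat y(\tilde z)-\hat y(\tilde z'),W\delta\rangle\ge\mathbb E\|\hat y(\tilde z)-\hat y(\tilde z')\|^2.$$

So $\hat y(\tilde z)$ depends only on $\xi$, and the constant batch shows that it equals $\hat y(z)$. Any $L+1$ examples of one client appear in a common batch with positive probability. Two of them then share a centroid, and hence a prediction. ∎

## B Proof of Theorem 4.4

### B.1 Preliminaries

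Put $\eta=\eta_c$ and $\rho=\eta_s/\eta_c$. The constants $c,C>0$ may change from line to line. They depend only on the data distribution, $B$, $L$, $\lambda$, $W_0$, and an upper bound on $\|A_0\|$. We write $\mathbb E_t$ for expectation given the past, and a superscript $+$ for the next iterate.

Let $\tilde x$ be the mean of $x$ over its cluster, so that $\tilde z=A\tilde x$. Define

$$S=\operatorname{avg}\tilde x\tilde x^\top,\qquad N=\operatorname{avg}(x-\tilde x)(x-\tilde x)^\top,\qquad \bar S=\mathbb E_tS,\qquad\bar N=\mathbb E_tN.$$

These matrices are bounded and positive semidefinite. As in (3), $\operatorname{avg}\tilde xx^\top=S$ and $\operatorname{avg}xx^\top=S+N$. With $U=WA$ and $\Delta=U-M$, the updates are $A^+=A-\eta g_A$ and $W^+=W-\eta\rho g_W$, where

$$g_A=W^\top\Delta S+(\lambda A-W^\top M)N,\qquad g_W=\Delta SA^\top. \tag{5}$$

**Lemma B.1.** *There is $\nu>0$, independent of the rule and the past, such that $\bar S\succeq\nu I$ and, under Assumption 2, $M\bar NM^\top\succeq\nu I$.*

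*Proof.* For one batch with mean $\bar x$, Jensen's inequality gives $\operatorname{avg}\tilde x\tilde x^\top\succeq\bar x\bar x^\top$. Given the client, the examples are independent with a common mean, so $\mathbb E\,\bar x\bar x^\top\succeq B^{-1}\mathbb E\,xx^\top\succ0$.

For a unit vector $\omega$, let $\phi_t(\omega)$ be the minimum of $\omega^\top MNM^\top\omega$ over all admissible partitions of the current batches. It depends only on those batches. As a minimum of finitely many uniformly bounded quadratic forms, it is uniformly Lipschitz in $\omega$. Assumption 2 gives $\mathbb E\phi_t(\omega)>0$, and compactness of the sphere makes this bound uniform. ∎

**The Potential.** For parts (a) and (b), let $\lambda>0$ and $\rho\le1$. For $K=WW^\top\succ0$, define

$$D=\lambda K^{-1}U-M,\qquad v=(\Delta,\,K-\lambda I).$$

We regard functions of $(\Delta,K)$ as functions of $v$. By (5), $Wg_A=K(\Delta S+DN)$. Therefore

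$$\Delta^+-\Delta=-\eta K(\Delta S+DN)+\mathcal R_1,\qquad \mathcal R_1=-\eta\rho\,\Delta SA^\top A^+, \tag{6}$$

$$K^+-K=-\eta\rho(\Delta SU^\top+US\Delta^\top)+\mathcal R_2,\qquad \mathcal R_2=\eta^2\rho^2g_Wg_W^\top. \tag{7}$$

Define

$$\Psi(K)=\tfrac12\big[\operatorname{tr}(K-\lambda I)-\lambda\log\det(K/\lambda)\big],\qquad Q=\frac{\|D\|^2}{2\lambda}.$$

Then $\nabla\Psi=\frac12(I-\lambda K^{-1})$, $\nabla_\Delta Q=K^{-1}D$, and $(I-\lambda K^{-1})U=\Delta-D$. The inner product of $\nabla(\Psi+\rho Q)$ with the leading terms of (6) and (7) is thus

$$-\eta\rho\big[\langle\Delta-D,\Delta S\rangle+\langle D,\Delta S+DN\rangle\big]=-\eta\rho\big[\|\Delta\|_S^2+\|D\|_N^2\big]. \tag{8}$$

This holds for every batch and every partition.

We add a third term to keep $\Delta$ bounded uniformly in $\rho$. Put $\bar V=(\sqrt{\Psi(K_0)+1}+1)^2$. The set $\mathcal K=\{K\succ0:\Psi(K)\le\bar V\}$ is compact and convex, and $K\succeq kI$ on it for some $k>0$.

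Since $KD=\lambda\Delta-(K-\lambda I)M$, every $K\in\mathcal K$ satisfies

$$\langle\Delta,K(\Delta\bar S+D\bar N)\rangle\ge k\nu\|\Delta\|^2-C\|\Delta\|.$$

We can therefore fix a constant $r>\|\Delta_0\|$ such that

$$\langle\Delta,K(\Delta\bar S+D\bar N)\rangle\ge\tfrac12k\nu\|\Delta\|^2\qquad\text{whenever }K\in\mathcal K,\ \|\Delta\|\ge r. \tag{9}$$

The potential is

$$V=\Psi+\rho Q+\Xi,\qquad \Xi=\tfrac12(\|\Delta\|-r)_+^2.$$

We take $\rho$ small enough that $V_0\le\Psi(K_0)+1$.

The set $\{V\le\bar V\}$ lies in the compact convex set $\Omega$ given by $K\in\mathcal K$ and $\|\Delta\|\le r+\sqrt{2\bar V}$. Let $\Omega'$ be the closed $k/2$-neighbourhood of $\Omega$. On $\Omega'$, uniformly in $\rho$,

$$c\rho\|v\|^2\le V\le C\|v\|^2,\qquad \nabla V\text{ and }\sqrt V\text{ are }C\text{-Lipschitz}. \tag{10}$$

To check (10), note that $\Psi$, $Q$ and $\Xi$ have Lipschitz gradients and vanish to second order at $v=0$. This gives the upper bound and the claim for $\nabla V$. Strong convexity gives $\Psi\ge c\|K-\lambda I\|^2$, and $\|\Delta\|\le C(\|D\|+\|K-\lambda I\|)$ then gives the lower bound. Finally, $\|\nabla\Psi\|\le C\sqrt\Psi$. So $\sqrt V$ is the norm of the Lipschitz vector $(\sqrt\Psi,\sqrt{\rho Q},\sqrt\Xi)$.

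**Lemma B.2 (One step).** *There are constants $c_0,C$, independent of $a$, with the following property. Let $a\ge1$, $\rho a^2\le c_0$ and $\eta\le c_0$. If $V\le\bar V$ and $\|A\|\le a$, then $v^+\in\Omega'$, $\|v^+-v\|\le C\eta\|v\|$, and*

$$\mathbb E_tV^+\le V-\eta\rho\big[\|\Delta\|_{\bar S}^2+\|D\|_{\bar N}^2\big]+C\eta\rho\,(\rho a^2+\eta/\rho)\,\|v\|^2. \tag{11}$$

*Proof.* Since $\|W\|^2=\operatorname{tr}K\le C$, (5) gives $\|A^+\|\le Ca$. Hence

$$\|\mathcal R_1\|\le C\eta\rho a^2\|\Delta\|,\qquad\|\mathcal R_2\|\le C\eta^2\rho\|\Delta\|^2.$$

It follows that $\|K^+-K\|\le C\eta\rho\|v\|$ and $\|v^+-v\|\le C\eta\|v\|$. For small $c_0$ we get $v^+\in\Omega'$, and then (10) gives

$$V^+\le V+\langle\nabla V,v^+-v\rangle+C\eta^2\|v\|^2.$$

The contribution of $\Psi+\rho Q$ to this inner product is (8) plus

$$\langle\nabla\Psi,\mathcal R_2\rangle+\rho\langle\nabla_\Delta Q,\mathcal R_1\rangle+\rho\langle\nabla_KQ,K^+-K\rangle.$$

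Since $\|\nabla\Psi\|\le C$ and $\|\nabla Q\|\le C\|v\|$, these three terms total at most $C(\eta^2+\eta\rho^2a^2)\|v\|^2$.

The contribution of $\Xi$ is zero if $\|\Delta\|\le r$. Otherwise, by (9), its conditional mean is at most

$$\eta(\|\Delta\|-r)\|\Delta\|\,\big(-\tfrac12k\nu+C\rho a^2\big),$$

which is nonpositive for small $c_0$. ∎

The potential does not control the part of $A$ in $\ker W$. The next lemma does.

**Lemma B.3 (Client weights).** *If $\eta\le c$ and $v_0,\dots,v_t\in\Omega'$, then*

$$\|A_t\|\le C\exp\Big(C\eta\rho\sum_{j<t}\|\Delta_j\|\Big).$$

*Proof.* Let $\Pi=I-W^\top K^{-1}W$ be the orthogonal projection onto $\ker W$. Since $A=W^\top K^{-1}U+\Pi A$, we have $\|A\|\le C+\|\Pi A\|$. By (5), $\Pi A^+=\Pi A(I-\eta\lambda N)$, so $\|\Pi A^+\|\le\|\Pi A\|$. Now write

$$\Pi^+A^+=\Pi^+\Pi A^++(\Pi^+W^\top)K^{-1}(WA^+).$$

Here $\Pi^+W^\top=\Pi^+(W-W^+)^\top=\eta\rho\,\Pi^+AS\Delta^\top$, and $WA^+=U-\eta K(\Delta S+DN)$ is bounded. Therefore

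$$1+\|\Pi^+A^+\|\le(1+\|\Pi A\|)(1+C\eta\rho\|\Delta\|),$$

and the claim follows by iteration. ∎

### B.2 Main Proof

For a number $a\ge1$ chosen below, let $\tau$ be the first $t$ with $V_t>\bar V$ or $\|A_t\|>a$. Under the step conditions of Lemma B.2, $v_t\in\Omega'$ for all $t\le\tau$. So Lemma B.3 applies up to and including time $\tau$.

**Part (a).** We have $D=\lambda K^{-1}\Delta+(\lambda K^{-1}-I)M$. By Lemma B.1,

$$\sqrt\nu\,\|\lambda K^{-1}-I\|\le\|(\lambda K^{-1}-I)M\|_{\bar N}\le\|D\|_{\bar N}+C\|\Delta\|.$$

Together with $\bar S\succeq\nu I$, this shows that the bracket in (11) is at least $c\|v\|^2$. If $\rho a^2$ and $\eta/\rho$ are below a small constant, then for $t<\tau$,

$$\mathbb E_tV_{t+1}\le V_t-c\eta\rho\|v_t\|^2. \tag{12}$$

Jensen's inequality and $V_t\le C\|v_t\|^2$ now give

$$\mathbb E_t\sqrt{V_{t+1}}\le\sqrt{V_t}-2c_1\eta\rho\|v_t\|,$$

with $c_1>0$ independent of $a$. Using the constants of Lemma B.3, choose $a=1+C\exp(C\sqrt{\bar V}/c_1)$. All conditions on the learning rates then follow from $\rho\le c$ and $\eta\le c\rho$, which are those of the theorem.

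Consider

$$Y_t=\sqrt{V_t}+c_1\eta\rho\sum_{j<t}\|v_j\|.$$

For $t<\tau$, its increment has conditional mean at most $-c_1\eta\rho\|v_t\|$. By (10) and Lemma B.2, the increment has absolute value at most $C\eta\|v_t\|$.

Put $\beta=c_2\rho/\eta$. Use $e^s\le1+s+s^2$ for $|s|\le1$, together with $\|v_t\|\le C$. For small $c_2$,

$$\mathbb E_t\,e^{\beta(Y_{t+1}-Y_t)}\le1-(c_1c_2-Cc_2^2)\rho^2\|v_t\|\le1.$$

So $e^{\beta Y_{t\wedge\tau}}$ is a nonnegative supermartingale. By Ville's maximal inequality, with probability at least $1-e^{-\beta}$,

$$Y_{t\wedge\tau}<Y_0+1\le\sqrt{\bar V}\qquad\text{for all }t.$$

On this event a finite $\tau$ would satisfy $V_\tau\le\bar V$ and, by Lemma B.3, $\|A_\tau\|\le a$. This contradicts the definition of $\tau$. Hence $\mathcal G=\{\tau=\infty\}$ has probability at least $1-\exp(-c_2\eta_s/\eta_c^2)$, and the iterates are bounded on it.

Finally, (10) and (12) give

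$$\mathbb E[V_{t+1}\mathbf 1_{\tau>t+1}]\le\mathbb E[V_{t+1}\mathbf 1_{\tau>t}]\le(1-c\eta\rho)\,\mathbb E[V_t\mathbf 1_{\tau>t}].$$

Since $F_t+\|K_t-\lambda I\|^2\le C\|v_t\|^2\le CV_t/\rho$ on $\mathcal G$, part (a) follows.

**Part (b).** Fix $s>0$ and let $T=\lceil s/(\eta\rho)\rceil$, so that $s\le\eta\rho T\le s+1$. Since $\Delta$ is bounded on $\Omega'$, Lemma B.3 gives a number $a=a(s)\ge1$ that bounds $\|A_t\|$ for all $t\le\tau\wedge T$. Consider

$$Y'_t=V_t+\nu\eta\rho\sum_{j<t}\|\Delta_j\|^2,$$

stopped at $\tau\wedge T$. By (11), every partial sum of the conditional means of its increments is at most $C(s+1)(\rho a^2+\eta/\rho)$. Its increments are bounded by $C\eta$, so its martingale part has variance at most $C\eta^2T\le C(s+1)\eta/\rho$.

Take $\rho$ and $\eta/\rho$ so small that the first bound is at most $1/2$ and the second is at most $\varepsilon/4$. By Doob's maximal inequality, with probability at least $1-\varepsilon$ the stopped process never exceeds $V_0+1\le\bar V$. In that case $\tau>T$ and

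$$\frac1T\sum_{t<T}\|\Delta_t\|^2\le\frac{\bar V}{\nu s}.$$

Since $F_t\le C\|\Delta_t\|^2$, it suffices to take $s=C/\varepsilon$.

**Part (c).** Let $\lambda=0$ and $\Phi_t=\|A_t\|^2/\eta_c-\|W_t\|^2/\eta_s$. By (5),

$$\Phi_{t+1}-\Phi_t=2\langle U,MN\rangle+\eta_c\|g_A\|^2-\eta_s\|g_W\|^2.$$

Suppose that the iterates are bounded and $F_t\to0$. Then $\Delta_t\to0$ and $g_W\to0$. For a fixed unit vector $\omega$, the increment is therefore at least

$$2\operatorname{tr}(MNM^\top)-o(1)\ge2\phi_t(\omega)-o(1).$$

The variables $\phi_t(\omega)$ from Lemma B.1 are i.i.d. with positive mean. By the strong law of large numbers, $\Phi_t\to\infty$ outside a null set, which contradicts boundedness. ∎

## C Wide Networks and Product Quantization

**Proof of Corollary 4.5.** Let the columns of $Z_0$ be the initial activations, and let those of $Y$ be the labels. Apply model (4) with features $x_\xi$ equal to the columns of $\Theta^{1/2}$, and with $M=Y\Theta^{-1/2}$ and $A_0=Z_0\Theta^{-1/2}$. Take the learning rates and $T$ from Theorem 4.4(b). They can be chosen uniformly along the sequence because $\|A_0\|$ is bounded.

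Run this linear model using the batches and partitions chosen in the run of the nonlinear network. This is an admissible clustering rule, so the linear model has average loss at most $\varepsilon$ with probability at least $1-\varepsilon$.

Now fix a sequence of $T$ batches and partitions. In the linear model,

$$z_\xi^+=z_\xi-\eta_c\operatorname{avg}_j\Theta_{\xi\xi_j}\gamma_j,$$

where $j$ ranges over the sampled positions. The network obeys the same recursion up to $o(1)$, provided that the $\gamma_j$ and its parameter displacement are bounded. This follows by integrating the Jacobian along the step. The length of the step is bounded because the Jacobians are.

For fixed partitions, the $\gamma_j$ and the server update are the same polynomial functions of $(Z,W)$ in both models. By induction on $t\le T$, the displacement stays bounded and the two trajectories $(Z_t,W_t)$ differ by $o(1)$. There are finitely many sequences of batches and partitions, so this estimate is uniform. The two average losses eventually differ by at most $\varepsilon$. ∎

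**A Counterexample for $q=2$.** Use the linear layers and squared loss of (4) with $d=q=2$, $R=L=m=1$ and $B\ge2$. Let $y=x$ be uniform on $\{\pm1\}$, so that Assumption 2 holds. The quantizer replaces all $2B$ coordinates by their common mean.

In the orthonormal basis $(1,1)/\sqrt2$, $(1,-1)/\sqrt2$, write $A=(a_1,a_2)^\top$ and $W=(w_1,w_2)$. Then $\tilde z=(a_1\bar x,0)$, so $w_2$ never changes. Choose it with $w_2^2>\lambda$, which already prevents $WW^\top\to\lambda$.

Since $\mathbb E\,\bar x^2=\mathbb E\,x\bar x=1/B$, stationarity in $w_1$ and $a_2$ reads

$$a_1(w_1a_1-1)=0,\qquad \lambda a_2=w_2(1-w_1a_1/B).$$

So $WA$ equals either $w_2^2/\lambda$ or $1+(1-1/B)w_2^2/\lambda$. Both exceed the target value $1$, so every reachable stationary point has positive loss.
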